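\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{enumerate,mathtools,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\grad}{\nabla}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Multipoint Steffensen Methods of Nearly Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How high can the order of convergence be if a method sees nothing but gradients? Zhao, Lai, and Lim obtained order $1+\sqrt2\approx2.414$ from two derivatives per iteration for univariate $C^4$ functions, and linear convergence for their multivariate stochastic methods. With the same smoothness and two gradients per iteration, we obtain order $2.465$ in two variables, $2.036$ in three, and in every dimension $d$ an order strictly above that of the multivariate secant method. The order is determined by the generic ranks of symmetric tensors, and no general position hypothesis is placed on the iterates. A stochastic version for sums of $n$ functions retains a global linear rate and almost surely needs only $O(\log\log(1/\epsilon))$ passes through the data. We also prove that no randomized method, even one given function values, has order per pass above the positive root of $t^d=t^{d-1}+2$. Hence the number of component gradients needed as $\epsilon\to0$ is $(nd/\log d)\log\log(1/\epsilon)$, up to a factor that tends to one as $d$ grows.
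\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

For a \emph{univariate} function $f$, consider the Steffensen iteration with a Barzilai--Borwein step size,
\[
x_{k+1}=x_k-\frac{\beta_kf'(x_k)^2}{f'(x_k+\beta_kf'(x_k))-f'(x_k)},\qquad
\beta_k=-\frac{x_k-x_{k-1}}{f'(x_k)-f'(x_{k-1})}.
\]
Zhao, Lai, and Lim \cite[Theorem~2.2]{ZLL} showed that it has order $1+\sqrt2$ at a nondegenerate stationary point of a $C^4$ function, at the cost of two derivatives per iteration. They then used it to design multivariate stochastic methods. The high order does not carry over to their analysis of those methods, which gives linear convergence \cite[Theorem~3.5, Corollaries~3.7 and~3.9]{ZLL}.

We ask how much of the order can be kept in $d$ variables. The answer involves the positive roots of three equations:
\begin{equation}\label{eq:roots}
\tau_d^{-1}+\tau_d^{-(d+1)}=1,\qquad
\sum_{j=1}^r q_{d,r}^{-(R_1+\dots+R_j)}=1,\qquad
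\theta_d^{-1}+2\theta_d^{-d}=1.
\end{equation}
Here $R_j$ is the generic rank of a complex symmetric tensor of order $j$ in $d$ variables, given explicitly in Section~\ref{sec:multi}. The number $\tau_d$ is the order of the multivariate secant method when its iterates stay in general position \cite{Tornheim,OR,Jankowska}. It is the highest order per gradient evaluation that we know of in the literature for $d\ge2$. Since $R_1=1$ and $R_2=d$, we have $\tau_d=q_{d,2}<q_{d,3}<q_{d,4}<\cdots$.

We prove four results.
\begin{enumerate}[\upshape (i)]
\item For $f\in C^{r+1}$, a method using only gradients has order $q_{d,r}$ per evaluation (Theorem~\ref{thm:order}). For $C^4$ functions, two gradients thus give an order above $1+\sqrt2$ when $d=2$ and above $2$ when $d=3$. The secant order reaches neither threshold.
\item The method can be attached to the stochastic Steffensen method. The global linear rate is retained, and the order is almost surely $q_{d,r}$ per pass through the data (Theorem~\ref{thm:stoch}).
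\item If each gradient comes with a function value, then a simpler method has order $\tau_{d-1}$ on $C^4$ functions (Theorem~\ref{thm:values}).
\item No method, randomized or not, has order above $\theta_d$ per pass, even with function values and unlimited memory (Theorem~\ref{thm:lower}). The ratio $\log\tau_d/\log\theta_d$ tends to one as $d\to\infty$.
\end{enumerate}
To match the accounting of \cite{ZLL}, the following table lists the orders per \emph{two} evaluations for $C^4$ functions.
\begin{center}
\begin{tabular}{llcccccc}
\toprule
& & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d=5$ & $d=6$\\
\midrule
\cite[Theorem~2.2]{ZLL} & $1+\sqrt2$ & 2.414 & -- & -- & -- & -- & --\\
Secant & $\tau_d^2$ & 2.618 & 2.148 & 1.905 & 1.755 & 1.652 & 1.576\\
Theorem~\ref{thm:order}, gradients only & $q_{d,3}^2$ & 3.383 & 2.465 & 2.036 & 1.844 & 1.693 & 1.603\\
Theorem~\ref{thm:values}, with values & $\tau_{d-1}^2$ & 4 & 2.618 & 2.148 & 1.905 & 1.755 & 1.652\\
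Theorem~\ref{thm:lower}, ceiling & $\theta_d^2$ & 9 & 4 & 2.875 & 2.383 & 2.106 & 1.927\\
\bottomrule
\end{tabular}
\end{center}

Two qualifications apply.
\begin{enumerate}[\upshape (a)]
\item We count evaluations, in exact arithmetic, as the error tends to zero on a fixed problem. Our methods use dense linear algebra, their neighborhoods of fast convergence may be very small, and we do not improve the dependence on the condition number.
\item We do not determine the optimal order exactly. The gain over the secant method shrinks quickly with $d$, and for large $d$ the main new information is the ceiling in (iv).
\end{enumerate}

We claim nothing new for $d=1$. There the order $1+\sqrt2$ goes back to Traub \cite{Traub}, and $q_{1,3}$ is the order of Muller's method \cite{Muller}. Interpolation of higher degree approaches order $2$ per derivative \cite{Traub}, which Brent, Winograd, and Wolfe \cite{BWW} showed to be the limit.

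For $d\ge2$, Brent \cite{Brent} studied the order attainable per evaluation. His methods reuse a finite-difference Jacobian; their orders do not exceed $\tau_d$ but are already $1+(1+o(1))(\log d)/d$. Gragg and Stewart \cite{GS} showed how to safeguard the secant method against degenerate configurations, and Gay \cite{Gay} proved order $2^{1/(2d)}$ for Broyden's method. Recent superlinear bounds for greedy and incremental quasi-Newton methods \cite{RN,LLL} have explicit constants but are of the form $\exp(-ck^2)$, which is order one. Limits on the order of stationary multivariate iterations were studied by Wo\'zniakowski \cite{Woz}. We know of no earlier ceiling that covers arbitrary methods and tends to one at the correct rate.

\subsection*{Background}

In the stochastic setting the objective is a finite sum
\begin{equation}\label{eq:sum}
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d,
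\end{equation}
and a \emph{pass} means $n$ component evaluations. The complexity stated in \cite{ZLL} is $O((n+\kappa^2)\log(1/\epsilon))$, with $\kappa$ the condition number. Acceleration reduces it to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ \cite{Katyusha}. The lower bounds proportional to $\log(1/\epsilon)$ in \cite{WS} let the dimension grow with the accuracy, so they do not conflict with our results.

\subsection*{Conventions}

A sequence $y_k$ has \emph{order at least} $q>1$ if $\|y_k-x^*\|\le\exp(-cq^k)$ for some $c>0$ and all large $k$. For a sequence converging to $x^*$, this follows from the inequality $\|y_{k+1}-x^*\|\le c\|y_k-x^*\|^q$ used in \cite{ZLL}. Our deterministic methods satisfy that inequality, while our ceiling holds for the weaker notion. A \emph{form} is a homogeneous polynomial. The letter $C$ denotes constants that may change from line to line.

\section{Stochastic Multipoint Steffensen Methods}\label{sec:derive}

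We first recall why memory raises the order in one variable. We then identify the multivariate counterpart of that mechanism, and finally combine the resulting local method with a stochastic one.

\subsection{Deterministic univariate setting}

Suppose we interpolate $f'$ at the last $r$ iterates and move to a nearby zero of the interpolant. By the remainder formula the new error is at most a constant times the product of the last $r$ errors, so the order solves $q^{-1}+\dots+q^{-r}=1$. One can read this product degree by degree. The newest point determines the linear term of $f$, the point before it determines the quadratic term, and so on. Each degree contributes the distance from $x^*$ of the point that determined it.

\subsection{Deterministic multivariate setting}\label{sec:multi}

In $d$ variables it takes several gradients to determine the term of degree $j$. Let $R_1=1$, $R_2=d$, and
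\[
R_j=\biggl\lceil\frac1d\binom{d+j-1}{j}\biggr\rceil,\qquad j\ge3,
\]
except that $R_j$ is one larger when $(j,d)$ is $(3,5)$, $(4,3)$, $(4,4)$, or $(4,5)$. We use the following form of the Alexander--Hirschowitz theorem \cite{AH}; see \cite{BO} for an exposition and for the interpretation of $R_j$ as a generic rank.

\begin{theorem}[Alexander--Hirschowitz]\label{thm:AH}
For all $(v_1,\dots,v_{R_j})$ outside a proper algebraic subset of $(\mathbb{C}^d)^{R_j}$, the only form $F$ of degree $j$ with $\grad F(v_1)=\dots=\grad F(v_{R_j})=0$ is $F=0$.
\end{theorem}

Fix $r\ge2$. Call a periodic sequence of unit vectors $u_0,u_1,\ldots\in\R^d$ \emph{admissible} if, for each $j=1,\dots,r$, no nonzero form of degree $j$ has zero gradient at $R_j$ consecutive terms. Put
\[
N_0=0,\qquad N_j=R_1+\dots+R_j,\qquad N=N_r,\qquad q=q_{d,r}.
\]
Thus $\sum_{j=1}^rq^{-N_j}=1$, and $1<q<2$ because $r\ge2$ and $N_j\ge j$.

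The real points of a proper algebraic set have measure zero, and the condition in Theorem~\ref{thm:AH} is unchanged when the vectors are rescaled. So $N$ independent uniform unit vectors, repeated periodically, are admissible with probability one. For $r=3$ the two smallest multivariate cases can be checked by hand.
\begin{itemize}
\item For $d=2$ we have $(N_1,N_2,N_3)=(1,3,5)$, and we may alternate $e_1,e_2$. A binary cubic with zero gradient at both is divisible by $x_1^2x_2^2$, hence zero.
\item For $d=3$ we have $(N_1,N_2,N_3)=(1,4,8)$, and we may cycle through $e_1,e_2,e_3$, and $(1,1,1)/\sqrt3$. Any three of these are independent. A cubic with zero gradient at $e_1,e_2,e_3$ is a multiple of $x_1x_2x_3$, and the fourth vector forces it to vanish.
\end{itemize}
These counts exploit the fact that the data are gradients. An arbitrary homogeneous quadratic vector field would need $3$ and $6$ points instead of $2$ and $4$.

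The iterates of a method need not approach $x^*$ from admissible directions. As in Steffensen's method, we therefore evaluate the gradient at a displaced point $z_k=x_k+\beta_ku_k$. We do \emph{not} also evaluate it at $x_k$, so controlling the geometry costs no extra evaluations. The step size $\beta_k$ must exceed the error of $x_k$ by a large factor and still shrink at order $q$. The choice $\beta_k=h^{1+q^k}$ with $h$ small will do both.

Algorithm~\ref{alg:MSM} fits a polynomial to the last $N$ gradients and takes one Newton step on the fit. Least squares models with controlled sample geometry are standard in derivative-free optimization \cite{CSV}. Here the samples lie at widely different scales, and different scales determine different degrees.

\begin{algorithm}[htb]
\caption{Multipoint Steffensen Method (MSM)}\label{alg:MSM}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$ with $0<\|\grad f(x_0)\|<1$, degree $r$, admissible directions $(u_k)$.
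\STATE Set $h=\|\grad f(x_0)\|^{1/(2+q^N)}$.
\FOR{$k=0,1,\dots$}
\STATE Set $\beta_k=h^{1+q^k}$ and $z_k=x_k+\beta_ku_k$. Evaluate $\grad f(z_k)$.
\IF{$k<N-1$}
\STATE Set $x_{k+1}=x_k$.
\ELSE
\STATE Find a polynomial $p_k$ of degree at most $r$ that minimizes
\[
\sum\nolimits_{i=k-N+1}^k\beta_i^{-2r}\|\grad p_k(z_i)-\grad f(z_i)\|^2.
\]
\STATE Set $x_{k+1}=x_k-[\grad^2p_k(x_k)]^{-1}\grad p_k(x_k)$, or $x_{k+1}=x_k$ if the matrix is singular.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Stochastic multivariate setting}

Let $w_0,w_1,\dots$ be the outer iterates of a stochastic \emph{base method} for \eqref{eq:sum}, with $w_0$ fixed and
\begin{equation}\label{eq:base}
\E[f(w_k)-f(x^*)]\le\rho^k[f(w_0)-f(x^*)],\qquad 0<\rho<1.
\end{equation}
This is the form of the guarantees in \cite[Section~3]{ZLL}, and it is all that we use about the base method.

Algorithm~\ref{alg:SMSM} launches runs of MSM from the base iterates and abandons a run that falls behind its schedule. Base iterates are computed only on demand: to \emph{fetch} $w_k$ is to advance the base method from wherever it stopped to iteration $k$.

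\begin{algorithm}[htb]
\caption{Stochastic Multipoint Steffensen Method (SMSM)}\label{alg:SMSM}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base method started at $w_0$, degree $r$, admissible directions.
\STATE Evaluate $\grad f(w_0)$. No run is active.
\FOR{$k=1,2,\dots$}
\IF{no run is active}
\STATE Fetch $w_k$, set $y_k=w_k$, and evaluate $\grad f(w_k)$.
\STATE If $\grad f(w_k)=0$, stop and let all later outputs equal $w_k$.
\STATE If $0<\|\grad f(w_k)\|<1$, start a run of Algorithm~\ref{alg:MSM} from $w_k$.
\ELSE
\STATE Perform the next iteration of the run, say iteration $j$, obtaining $z_j$ and $\grad f(z_j)$.
\STATE If $\|\grad f(z_j)\|\le e^{-k^2}\|\grad f(w_0)\|$, set $y_k=z_j$. Otherwise fetch $w_k$ and set $y_k=w_k$.
\STATE If $\|\grad f(z_j)\|>h^{q^j}$, where $h$ is the parameter of the run, abandon the run.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

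Throughout this section $d$, $r$, and the admissible sequence are fixed. On forms of a given positive degree we use the norm $\|F\|\coloneqq\max_{\|v\|\le2}\|\grad F(v)\|$. We begin by noting that admissibility is stable.

\begin{lemma}\label{lem:stable}
There are $\alpha\in(0,1]$ and $K>0$ with the following property. Let $1\le j\le r$, let $I$ consist of $R_j$ consecutive indices, and let $\|v_i-u_i\|\le\alpha$ for $i\in I$. Then every form $F$ of degree $j$ satisfies $\|F\|\le K\max_{i\in I}\|\grad F(v_i)\|$.
\end{lemma}

\begin{proof}
The linear map $F\mapsto(\grad F(v_i))_{i\in I}$ acts on a finite-dimensional space, depends continuously on the $v_i$, and is injective when $v_i=u_i$. It is therefore uniformly bounded below for nearby $v_i$. By periodicity there are only finitely many cases.
\end{proof}

Fix $k\ge N-1$ and $0<h<1$. Split the last $N$ indices into blocks
\[
I_j\coloneqq\{k+1-N_j,\dots,k-N_{j-1}\},\qquad j=1,\dots,r,
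\]
so that $|I_j|=R_j$ and $I_1=\{k\}$. The largest step size in $I_j$ is $b_j\coloneqq\beta_{k+1-N_j}$, and $b_1\le\dots\le b_r\le h^2$. Let $\pi_j\coloneqq b_jb_{j+1}\cdots b_r$ and $\pi_{r+1}\coloneqq1$. The equation defining $q$ and the inequality $q\le2$ give
\begin{equation}\label{eq:beta}
\pi_1=\beta_k\pi_2=h^{r+q^{k+1}}\le h\beta_{k+1},\qquad
\beta_i^2\le h\beta_{i+1},\qquad
\beta_{i+1}\le h^{q-1}\beta_i\quad(i\ge0).
\end{equation}
The next lemma takes the place of the univariate remainder formula.

\begin{lemma}[Interpolation across scales]\label{lem:scales}
Suppose $h^{q-1}(1+K)^r\le1/2$. Let $F=F_0+F_1+\dots+F_r$, with $F_j$ a form of degree $j$. If
\[
\|v_i-u_i\|\le\alpha,\qquad\|\grad F(\beta_iv_i)\|\le\beta_i^r\qquad(k-N<i\le k),
\]
then $\|F_j\|\le2(1+K)^r\pi_j$ for $j=1,\dots,r$.
\end{lemma}

\begin{proof}
Write $\varepsilon=h^{q-1}$, $c_j=\|F_j\|/\pi_j$, and $S=c_1+\dots+c_r$. For $i\in I_j$, homogeneity gives
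\[
\grad F_j(v_i)=\beta_i^{1-j}\grad F(\beta_iv_i)-\sum_{1\le l\le r,\ l\ne j}\beta_i^{l-j}\grad F_l(v_i).
\]
As $\|v_i\|\le2$, it follows that
\[
\|\grad F_j(v_i)\|\le\beta_i^{r+1-j}+\sum_{l\ne j}c_l\,\beta_i^{l-j}\pi_l.
\]
If $j<l\le r+1$, then $\beta_i\le b_j\le\dots\le b_{l-1}$, so $\beta_i^{l-j}\pi_l\le\pi_j$. If $l<j$, then $b_l\le\dots\le b_{j-1}\le\beta_{i+1}\le\varepsilon\beta_i$, so $\beta_i^{l-j}\pi_l\le\varepsilon\pi_j$. Lemma~\ref{lem:stable} now yields
\[
c_j\le K\Bigl(1+\varepsilon S+\sum_{l>j}c_l\Bigr).
\]
In terms of $S_j\coloneqq1+\varepsilon S+\sum_{l\ge j}c_l$, this says $S_j\le(1+K)S_{j+1}$. Hence
\[
S\le S_1\le(1+K)^r(1+\varepsilon S)\le(1+K)^r+S/2,
\]
and so $S\le2(1+K)^r$.
\end{proof}

\subsection{Convergence order of multipoint Steffensen method}

We can now prove the multivariate counterpart of \cite[Theorem~2.2]{ZLL}. Convexity is not needed.

\begin{theorem}[Convergence order of MSM]\label{thm:order}
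Let $r\ge2$ and let $f$ be $C^{r+1}$ near $x^*\in\R^d$, where $\grad f(x^*)=0$ and $\grad^2f(x^*)$ is nonsingular. For every $x_0\ne x^*$ sufficiently close to $x^*$, Algorithm~\ref{alg:MSM} satisfies
\[
\|x_k-x^*\|\le\tfrac12h^{1+q^k},\qquad
\|\grad f(z_k)\|\le h^{q^k},\qquad
\|z_{k+1}-x^*\|\le c\|z_k-x^*\|^q
\]
for all $k\ge0$, where $q=q_{d,r}$, $0<h<1$, and $c$ does not depend on $k$. In particular, it has order $q_{d,r}$ per gradient evaluation.
\end{theorem}

\begin{proof}
Choose a closed ball $U$ about $x^*$ on which $f$ is $C^{r+1}$, its Hessian is nonsingular, and $\|x-x^*\|\le C\|\grad f(x)\|$. In this proof the constants $C$ are independent of $k$ and $x_0$. Since $h\to0$ as $x_0\to x^*$, we may take $h$ as small as we like. We show by induction that
\begin{equation}\label{eq:induct}
\|x_k-x^*\|\le\frac\alpha2\beta_k.
\end{equation}
For $k\le N-1$ we have $\|x_k-x^*\|=\|x_0-x^*\|\le Ch^{2+q^N}\le Ch\beta_k$, which gives \eqref{eq:induct} for small $h$.

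Suppose \eqref{eq:induct} holds up to some $k\ge N-1$. All points generated so far lie within $2h^2$ of $x^*$, hence in $U$. For $i\le k$ write $z_i-x_k=\beta_iv_i$. Then
\[
\|v_i-u_i\|=\frac{\|x_i-x_k\|}{\beta_i}\le\frac{\alpha(\beta_i+\beta_k)}{2\beta_i}\le\alpha.
\]
Let $\phi$ be the Taylor polynomial of $f$ of degree $r$ at $x_k$. Then $\|\grad\phi(z_i)-\grad f(z_i)\|\le C\beta_i^r$, so the least squares objective is at most a constant at $\phi$, and therefore also at its minimizer $p_k$. By the triangle inequality,
\[
\|\grad(p_k-\phi)(z_i)\|\le C\beta_i^r,\qquad k-N<i\le k.
\]
Apply Lemma~\ref{lem:scales} to $F(s)=(p_k-\phi)(x_k+s)/C$. With $B\coloneqq\grad^2p_k(x_k)$, the cases $j=1,2$ give
\[
\|\grad p_k(x_k)-\grad f(x_k)\|\le C\pi_1,\qquad\|B-\grad^2f(x_k)\|\le C\pi_2.
\]
Since $\pi_2\le h^2$, the matrix $B$ is invertible with $\|B^{-1}\|\le C$ for small $h$. Setting $e=x_k-x^*$, we have
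\[
B(x_{k+1}-x^*)=[B-\grad^2f(x_k)]e+[\grad^2f(x_k)e-\grad f(x_k)]+[\grad f(x_k)-\grad p_k(x_k)].
\]
The middle term has norm at most $C\|e\|^2$, and $\|e\|\le\beta_k$. By \eqref{eq:beta},
\[
\|x_{k+1}-x^*\|\le C(\pi_2\beta_k+\beta_k^2+\pi_1)\le Ch\beta_{k+1}.
\]
This closes the induction once $Ch\le\alpha/2$.

The first assertion follows from \eqref{eq:induct}, as does $\beta_k/2\le\|z_k-x^*\|\le3\beta_k/2$. The second holds because $\|\grad f(z_k)\|\le C\beta_k=Ch\cdot h^{q^k}$. The third holds because $\beta_{k+1}=h^{1-q}\beta_k^q$.
\end{proof}

\begin{corollary}[Two gradients per iteration]\label{cor:two}
Let $f$ be $C^4$ near a nondegenerate stationary point, take $r=3$, and count two steps of Algorithm~\ref{alg:MSM} as one iteration. The order $q_{d,3}^2$ exceeds $\tau_d^2$ for every $d$, exceeds $1+\sqrt2$ for $d\le2$, and exceeds $2$ for $d\le3$.
\end{corollary}

\begin{proof}
The function $t^{-1}+t^{-(d+1)}+t^{-N_3}$ is decreasing in $t$, and it exceeds one at $t=\tau_d$. For $d\le2$ it is at least $t^{-1}+t^{-3}+t^{-5}$, which exceeds one at $t=1.56$, and $1.56^2>1+\sqrt2$. For $d=3$ its value at $t=\sqrt2$ is $1/\sqrt2+1/4+1/16>1$.
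\end{proof}

\subsection{Convergence order of stochastic multipoint Steffensen method}

For the global statement we use the assumption of \cite[Section~3]{ZLL}.

\begin{assumption}\label{ass}
The function $f$ in \eqref{eq:sum} is $\mu$-strongly convex and each $\grad f_i$ is $L$-Lipschitz. We write $\kappa=L/\mu$ and let $x^*$ be the minimizer.
\end{assumption}

\begin{theorem}[Convergence of SMSM]\label{thm:stoch}
Suppose Assumption~\ref{ass} and \eqref{eq:base} hold.
\begin{enumerate}[\upshape (a)]
\item The first $k$ rounds of Algorithm~\ref{alg:SMSM} cost at most $k$ outer iterations of the base method and $k+1$ further passes, and
\[
\E[f(y_k)-f(x^*)]\le\bigl(\rho^k+\kappa e^{-2k^2}\bigr)[f(w_0)-f(x^*)].
\]
\item If $f$ is also $C^{r+1}$ near $x^*$, then almost surely only finitely many base iterates are computed and $y_k$ has order at least $q_{d,r}$. The number of component gradients used to reach $\|y_k-x^*\|\le\epsilon$ is at most
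\[
\frac{n}{\log q_{d,r}}\log\log\frac1\epsilon+O(1)\qquad(\epsilon\to0),
\]
where the last term depends on the problem and on the random choices.
\end{enumerate}
\end{theorem}

\begin{proof}
Each round evaluates one full gradient outside the base method, which gives the cost in (a). Regard $w_k$ as defined for every $k$, whether fetched or not. Either $y_k=w_k$, or
\[
f(y_k)-f(x^*)\le\frac{\|\grad f(y_k)\|^2}{2\mu}\le\frac{e^{-2k^2}\|\grad f(w_0)\|^2}{2\mu}\le\kappa e^{-2k^2}[f(w_0)-f(x^*)].
\]
Adding the bounds for the two cases and using \eqref{eq:base} proves (a).

By \eqref{eq:base}, the sum $\sum_k[f(w_k)-f(x^*)]$ has finite expectation, so $w_k\to x^*$ almost surely. Fix such an outcome. If the algorithm stops, it has found $x^*$, so suppose it does not. Then some run is never abandoned. Otherwise infinitely many rounds would begin with no active run. A late enough such round would start a run in the neighborhood given by Theorem~\ref{thm:order}, and that run would pass every test.

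Let the permanent run perform its iteration $j$ in round $k_0+j$. As it is never abandoned, $\|\grad f(z_{k-k_0})\|\le h^{q^{k-k_0}}$ with $h<1$. For large $k$ this is below $e^{-k^2}\|\grad f(w_0)\|$. From then on nothing is fetched, each round costs one pass, and $\|y_k-x^*\|\le\mu^{-1}h^{q^{k-k_0}}$. Solving for $k$ proves (b).
\end{proof}

\section{Function-value variant}\label{sec:values}

A gradient often comes with a function value at little extra cost. One can then cancel the cubic term in the curvature along a step, as in the modified secant equation of Zhang, Deng, and Chen \cite{ZDC}. Together with the symmetry of the Hessian, this raises the secant order to that of one dimension lower. Schuller \cite{Schuller} studied orders of this type for quasi-Newton methods under an independence hypothesis on the steps. We need neither that hypothesis nor a line search.

In Algorithm~\ref{alg:MSM} take $N=d+1$ and $q=\tau_{d-1}$, so that $q^{-1}+q^{-d}=1$, and let $u_k$ cycle through the coordinate vectors. For $k\ge d$ and $j=1,\dots,d$, put $s_j=z_{k-j}-z_k$ and $g_j=\grad f(z_{k-j})-\grad f(z_k)$. Define a symmetric matrix $B$ by
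\begin{equation}\label{eq:B}
\begin{aligned}
s_i^\tp Bs_j&=g_i^\tp s_j\qquad(i<j),\\
s_j^\tp Bs_j&=6[f(z_{k-j})-f(z_k)-\grad f(z_k)^\tp s_j]-2g_j^\tp s_j.
\end{aligned}
\end{equation}
Replace the fit and the Newton step by $x_{k+1}=z_k-B^{-1}\grad f(z_k)$.

\begin{theorem}[Convergence order with function values]\label{thm:values}
Let $f$ be $C^4$ near a nondegenerate stationary point $x^*$. For $x_0\ne x^*$ sufficiently close to $x^*$, this variant is well defined and the three inequalities of Theorem~\ref{thm:order} hold with $q=\tau_{d-1}$.
\end{theorem}

\begin{proof}
We again prove \eqref{eq:induct}, now with $\alpha=1/(4\sqrt d)$. The cases $k\le d$ are as before, and the last two inequalities in \eqref{eq:beta} still hold since $1<q\le2$. Assume \eqref{eq:induct} up to $k\ge d$ and let $v_j=s_j/\beta_{k-j}$. For small $h$,
\[
\|v_j-u_{k-j}\|\le\frac{\|x_{k-j}-x_k\|+\beta_k}{\beta_{k-j}}\le\alpha+h^{q-1}\le2\alpha.
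\]
So $V=[v_1,\dots,v_d]$ is within $1/2$ of a permutation matrix in norm. Hence $\|V^{-1}\|\le2$, and \eqref{eq:B} determines $B$.

Let $H=\grad^2f(z_k)$. Taylor expansion gives $g_i=Hs_i+O(\beta_{k-i}^2)$. For $i<j$ we have $i\le d-1$, and thus $|v_i^\tp(B-H)v_j|\le C\beta_{k+1-d}$. For the diagonal entries let $\psi(t)=f(z_k+ts_j)$. The terms in $\psi'''(0)$ cancel in
\[
6[\psi(1)-\psi(0)-\psi'(0)]-2[\psi'(1)-\psi'(0)]=\psi''(0)+O(\|s_j\|^4),
\]
so $|v_j^\tp(B-H)v_j|\le C\beta_{k-d}^2\le C\beta_{k+1-d}$. Therefore $\|B-H\|\le C\beta_{k+1-d}$, and $\|B^{-1}\|\le C$ for small $h$. With $e=z_k-x^*$ we have $B(x_{k+1}-x^*)=(B-H)e+[He-\grad f(z_k)]$. Since $\|e\|\le2\beta_k$ and $\beta_k\le\beta_{k+1-d}$,
\[
\|x_{k+1}-x^*\|\le C\beta_k\beta_{k+1-d}=Ch\beta_{k+1}.
\]
This closes the induction, and the proof ends as that of Theorem~\ref{thm:order}.
\end{proof}

\section{A Ceiling on the Order}\label{sec:lower}

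In this section a \emph{method} repeatedly chooses an index $i$ and a point $z$ and receives $f_i(z)$ and $\grad f_i(z)$. After $T$ such queries it outputs a point $y_T$. Queries and outputs are arbitrary measurable functions of a random seed and the earlier answers. The case $n=1$ is ordinary first-order minimization.

\begin{theorem}[Ceiling on the order]\label{thm:lower}
For all $n,d\ge1$ there is a probability distribution on $n$-tuples of $C^\infty$ functions $f_i:\R^d\to\R$ with $\frac34I\preceq\grad^2f_i\preceq\frac54I$ such that, for every method, almost surely there is a finite $C$ with
\[
\|y_T-x^*\|\ge\exp\bigl(-CT^2\theta_d^{T/n}\bigr)\qquad\text{for all }T\ge1.
\]
\end{theorem}

The theorem also covers methods that converge only locally. Indeed, let the seed include a Gaussian starting point. By Fubini's theorem there is a fixed objective on which the bound holds almost surely from almost every starting point.

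Perturbing the objective by a polynomial that vanishes at the earlier queries is the idea behind the univariate bound of \cite{BWW}. We use products of affine functions, each of which vanishes at $d$ queries. To handle randomized methods we take a Gaussian objective, as in average-case complexity theory \cite{TWW}.

Fix a $C^\infty$ function $\chi$ that equals one on the unit ball and is supported in the ball of radius two. With independent standard normal variables $\xi_{i,\nu}$ indexed by $i$ and multi-indices $\nu$, let
\[
f_i(x)=\frac12\|x\|^2+G_i(x),\qquad G_i(x)=\chi(x)\sum_{\nu}\xi_{i,\nu}e^{-|\nu|^2}x^\nu.
\]
For each $m$ the $C^m$ norms of $e^{-|\nu|^2}\chi x^\nu$ are summable, so almost surely the series converge in $C^\infty$. Let $\Omega$ be the event that $\|\grad G_i\|\le1/4$ and $\|\grad^2G_i\|\le1/4$ everywhere, for all $i$. It has positive probability: a late enough tail of each series is small with positive probability by Markov's inequality, and so, independently, are the finitely many other terms. The distribution in the theorem is the law of $(f_i)$ conditioned on $\Omega$. On $\Omega$ we have $\|x^*\|\le1/4$, so $\chi=1$ near $x^*$.

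We run the method on the unconditioned functions, extending its rules arbitrarily if necessary. Let $\mathcal F_T$ be generated by the seed and the first $T$ answers. Given an $\mathcal F_T$-measurable index $i$, call a nonzero $\mathcal F_T$-measurable polynomial $p$ \emph{hidden in $f_i$ at time $T$} if adding $\chi p$ to $f_i$ changes none of the first $T$ answers.

\begin{lemma}\label{lem:hidden}
If $p$ is hidden in $f_i$ at time $T$ and has degree at most a fixed number $D$, then for every $\delta>0$,
\[
\mathbb P\bigl(\Omega\text{ holds and }|p(x^*)|<\delta\|\grad p(x^*)\|^2\bigr)\le n\delta e^{D^2}.
\]
\end{lemma}

\begin{proof}
Each answer reveals $d+1$ linear functionals $\langle v,\xi\rangle$ with $v\in\ell^2$. Conditionally on $\mathcal F_T$, the sequence $\xi$ is Gaussian, and its covariance is the orthogonal projection onto the complement of the vectors $v$ used so far. This standard fact follows by induction on $T$, because each query is fixed once we condition on the past.

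Write $p=\sum_\nu p_\nu x^\nu$ and $M=(\sum_\nu p_\nu^2e^{2|\nu|^2})^{1/2}$. We apply the lemma only to polynomials with $\sum_\nu|p_\nu|\le1$, and we include this normalization in the meaning of \emph{hidden}. Thus $M\le e^{D^2}$. Let $a$ be the unit vector with entries $a_{i,\nu}=p_\nu e^{|\nu|^2}/M$ and zeros for the other components. Since $p$ is hidden, $a$ is orthogonal to all the vectors $v$. Given $\mathcal F_T$, the variable $s=\langle a,\xi\rangle$ is therefore normal with variance one and independent of $\xi-sa$. Condition on $\xi-sa$ as well.

Suppose the event in the lemma occurs for two values $s<\tilde s$, with objectives $f,\tilde f$ and minimizers $x,\tilde x$. Then $\tilde f-f=\lambda\chi p$ with $\lambda=(\tilde s-s)/(nM)$. Hence $\grad\tilde f(x)=\lambda\grad p(x)$ and $\grad f(\tilde x)=-\lambda\grad p(\tilde x)$. Both objectives have $\frac54$-Lipschitz gradients, so
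\[
\lambda[p(x)-p(\tilde x)]=[\tilde f(x)-\tilde f(\tilde x)]+[f(\tilde x)-f(x)]\ge\tfrac25\lambda^2\bigl(\|\grad p(x)\|^2+\|\grad p(\tilde x)\|^2\bigr).
\]
The left side is strictly less than $\lambda\delta(\|\grad p(x)\|^2+\|\grad p(\tilde x)\|^2)$, so $\lambda<\frac52\delta$. The values of $s$ for which the event occurs thus form a set of diameter at most $\frac52n\delta M$. The density of $s$ is below $\frac25$, which proves the bound.
\end{proof}

Let $\gamma=1/(2+\sqrt d)$. Call an affine function \emph{normalized} if it equals $\gamma w^\tp(x-z)$ with $\|w\|=1$ and $\|z\|\le2$. The absolute values of its coefficients sum to at most one, and the same is then true of any product of such functions.

\begin{lemma}\label{lem:product}
Let $p=\ell Q$, where $\ell$ is normalized and $Q$ is a product of at most $D$ normalized functions. If $\|x\|\le1$, $|p(x)|\ge\delta\|\grad p(x)\|^2$, and $0<\delta\le1/D$, then $|\ell(x)|\ge\frac14\gamma^2\delta|Q(x)|$.
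\end{lemma}

\begin{proof}
This is clear if $|\ell(x)|\ge|Q(x)|/(2D)$. Otherwise $Q(x)\ne0$. Each factor of $Q$ has absolute value at most one at $x$, so $\|\grad Q(x)\|\le D\gamma$ and
\[
\|\grad p(x)\|\ge\gamma|Q(x)|-D\gamma|\ell(x)|\ge\tfrac12\gamma|Q(x)|.
\]
Hence $|\ell(x)||Q(x)|\ge\frac14\gamma^2\delta Q(x)^2$, and we divide by $|Q(x)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a point $z$, let $\bar z=z$ if $\|z\|\le2$ and $\bar z=0$ otherwise. Consider one component, suppressed from the notation, and let $z_1,z_2,\dots$ be the points at which it is queried. Any $d$ points lie on a hyperplane. So we may choose, by a fixed measurable rule, a normalized $\ell_k$ that vanishes at $\bar z_j$ for $\max(1,k-d+1)\le j\le k$. Define
\[
P_k\coloneqq1\quad(k\le0),\qquad P_k\coloneqq\ell_kP_{k-d}\quad(k\ge1).
\]
For $k\ge0$, the polynomial $P_k$ has degree at most $k$ and vanishes at $\bar z_1,\dots,\bar z_k$. At each time $T\ge0$ we use two polynomials.
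\begin{enumerate}[\upshape (a)]
\item For the component about to be queried, with $k$ earlier queries, take
\[
p=P_{k+1}P_k=\ell_{k+1}\cdot P_{k+1-d}P_k.
\]
\item For a least queried component, with $k\le T/n$ queries so far, take $p=\ell\cdot P_k^2$, where $\ell(x)=\gamma e_1^\tp(x-\bar y_T)$.
\end{enumerate}
Both are $\mathcal F_T$-measurable, have degree at most $D_T=2T+1$, and vanish together with their gradients at $\bar z_1,\dots,\bar z_k$. As $\chi$ vanishes near any query of norm above two, both are hidden at time $T$.

For $0<\delta\le1$, apply Lemma~\ref{lem:hidden} with $\delta_T=\delta e^{-2D_T^2}$. The exceptional events have total probability at most $2n\delta\sum_Te^{-D_T^2}\le n\delta$. Letting $\delta\to0$, we see that almost surely on $\Omega$ there is a $\delta>0$ for which none of them occurs. Fix such an outcome and put $A_T=\log(4/(\gamma^2\delta_T))$. This increases with $T$ and is at most $CT^2$ for $T\ge1$.

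Now fix $T$ and the component chosen in (b), and let $k$ be its number of queries. We apply Lemma~\ref{lem:product} to the polynomial (a) just before each of those queries and multiply by $|P_{j+1-d}(x^*)|$. This gives
\[
|P_{j+1}(x^*)|\ge e^{-A_T}|P_j(x^*)|\,P_{j+1-d}(x^*)^2,\qquad0\le j<k.
\]
In particular none of these values is zero. The numbers $B_j\coloneqq\frac12A_T-\log|P_j(x^*)|$ satisfy
\[
B_{j+1}\le B_j+2B_{j+1-d}\quad(0\le j<k),\qquad B_j=\tfrac12A_T\quad(1-d\le j\le0).
\]
Since $\theta_d^d=\theta_d^{d-1}+2$, induction gives $B_j\le\frac12A_T\theta_d^{j+d-1}$ for $j\le k$ in this range.

If $\|y_T\|>2$, then $\|y_T-x^*\|>1$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:product} applied to the polynomial (b) yields
\[
\|y_T-x^*\|\ge|\ell(x^*)|\ge e^{-A_T}P_k(x^*)^2=e^{-2B_k}\ge\exp\bigl(-A_T\theta_d^{T/n+d-1}\bigr).\qedhere
\]
\end{proof}

\begin{corollary}[Limits of two evaluations]\label{cor:limits}
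No method that uses two evaluations of $(f,\grad f)$ per iteration has local order $1+\sqrt2$ on all smooth strongly convex functions if $d\ge4$, or local order $2$ if $d\ge6$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower} with $n=1$, the order is at most $\theta_d^2$. The root $\theta_d$ of $t^{d-1}(t-1)=2$ decreases with $d$. Substitution shows that $\theta_4<1.55$ and $\theta_6<1.4$, while $1.55^2<1+\sqrt2$ and $1.4^2<2$.
\end{proof}

\begin{corollary}[Gradient complexity at high accuracy]\label{cor:complexity}
Consider sums of convex $C^4$ functions satisfying Assumption~\ref{ass}, and let $\epsilon\to0$. Almost surely, Algorithm~\ref{alg:SMSM} with $r=3$ and a base method satisfying \eqref{eq:base} reaches distance $\epsilon$ from $x^*$ with at most $(1+o(1))\,n\log\log(1/\epsilon)/\log\tau_d$ component gradients. Every method almost surely needs at least $(1-o(1))\,n\log\log(1/\epsilon)/\log\theta_d$ on some such sum. As $d\to\infty$, both $\log\tau_d$ and $\log\theta_d$ equal
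\[
\frac{\log d-\log\log d+O(1)}{d}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:stoch} and $q_{d,3}>\tau_d$. By Theorem~\ref{thm:lower}, reaching distance $\epsilon$ requires $CT^2\theta_d^{T/n}\ge\log(1/\epsilon)$, which gives the lower bound. Finally, $\tau_d^d(\tau_d-1)=1$ and $\theta_d^d(1-1/\theta_d)=2$. Both roots lie in $(1,3]$, where $t-1$ and $1-1/t$ are within constant factors of $\log t$. For either root, $v=d\log t$ therefore satisfies $ve^v=\Theta(d)$, whence $v=\log d-\log\log d+O(1)$.
\end{proof}

\section{Conclusion}

The order $1+\sqrt2$ from two gradients can be exceeded in two variables and cannot be reached in four or more. Quadratic convergence from two gradients is possible in three variables and impossible in six or more. In high dimension, squaring the error takes asymptotically $d/\log_2d$ passes through the data, and neither randomization, memory, nor function values can change the leading term.

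The exact optimal order remains open for $d\ge2$. In particular, we do not know whether two gradients can give order $1+\sqrt2$ when $d=3$, or order $2$ when $d=4$ or $5$.

\begin{thebibliography}{99}

\bibitem{AH} J.~Alexander and A.~Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.}, 4:201--222, 1995.

\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18(221):1--51, 2018.

\bibitem{BO} M.~C. Brambilla and G.~Ottaviani. On the Alexander--Hirschowitz theorem. \emph{J. Pure Appl. Algebra}, 212:1229--1251, 2008.

\bibitem{Brent} R.~P. Brent. Some efficient algorithms for solving systems of nonlinear equations. \emph{SIAM J. Numer. Anal.}, 10:327--344, 1973.

\bibitem{BWW} R.~Brent, S.~Winograd, and P.~Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 20:327--341, 1973.

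\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{Gay} D.~M. Gay. Some convergence properties of Broyden's method. \emph{SIAM J. Numer. Anal.}, 16:623--630, 1979.

\bibitem{GS} W.~B. Gragg and G.~W. Stewart. A stable variant of the secant method for solving nonlinear equations. \emph{SIAM J. Numer. Anal.}, 13:889--903, 1976.

\bibitem{Jankowska} J.~Jankowska. Theory of multivariate secant methods. \emph{SIAM J. Numer. Anal.}, 16:547--562, 1979.

\bibitem{LLL} Z.~Liu, L.~Luo, and B.~K.~H. Low. Incremental quasi-Newton methods with faster superlinear convergence rates. In \emph{AAAI Conference on Artificial Intelligence}, 2024.

\bibitem{Muller} D.~E. Muller. A method for solving algebraic equations using an automatic computer. \emph{Math. Tables Aids Comput.}, 10:208--215, 1956.

\bibitem{OR} J.~M. Ortega and W.~C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

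\bibitem{RN} A.~Rodomanov and Y.~Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. \emph{SIAM J. Optim.}, 31:785--811, 2021.

\bibitem{Schuller} G.~Schuller. On the order of convergence of certain quasi-Newton methods. \emph{Numer. Math.}, 23:181--192, 1974.

\bibitem{Tornheim} L.~Tornheim. Convergence of multipoint iterative methods. \emph{J. ACM}, 11:210--220, 1964.

\bibitem{Traub} J.~F. Traub. \emph{Iterative Methods for the Solution of Equations}. Prentice-Hall, 1964.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Woz} H.~Wo\'zniakowski. Maximal stationary iterative methods for the solution of operator equations. \emph{SIAM J. Numer. Anal.}, 11:934--949, 1974.

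\bibitem{ZDC} J.~Z. Zhang, N.~Y. Deng, and L.~H. Chen. New quasi-Newton equation and related methods for unconstrained optimization. \emph{J. Optim. Theory Appl.}, 102:147--167, 1999.

\bibitem{ZLL} M.~Zhao, Z.~Lai, and L.-H. Lim. Stochastic Steffensen method. arXiv:2211.15310, 2022.

\end{thebibliography}

\end{document}
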